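# On Cycles in Multi-Attribute Online Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Besbes and Scarsini (2018) showed that, under a monotonicity condition, customers can learn a scalar quality from the mean of self-selected ratings. They asked whether this remains true for a product with several characteristics. Under the Gale–Nikaido version of their condition, which guarantees that ratings identify quality, we show that learning extends to two attributes and can fail with three. We first study Gaussian markets with fully Bayesian customers who see the number of reviews and the mean rating of each attribute. When the matrix that maps quality to ratings is invertible, welfare losses are sublinear if and only if it has no eigenvalue with negative real part. In an explicit three-attribute market, losses grow linearly and, almost surely, ratings and Bayesian beliefs rotate forever on a circle. With the full history, losses would be logarithmic. We then study markets with bounded tastes and linear utility. There, bias correction learns every interior quality with two attributes. With three independent uniform tastes, we construct a market in which every almost everywhere continuous rule from mean ratings to feasible qualities fails on a set of qualities of positive measure.

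**Keywords:** online reviews • social learning • selection bias • Bayesian updating • cycles • stochastic approximation

## 1. Introduction

### 1.1. Motivation

Hotel platforms display separate mean scores for location, cleanliness, and service. Each score comes from guests who chose the hotel after reading all the scores. A mistaken belief about one attribute therefore changes who rates the others.

For a single attribute, Besbes and Scarsini (2018) show that selection can be undone. Let $\psi(q)$ be the mean rating of a product whose quality is known to be $q$. Their condition on tastes makes $\psi$ increasing. Customers who apply $\psi^{-1}$ to the displayed mean then learn the quality, with welfare losses of order at most $\sqrt N$ after $N$ customers. Their concluding section asks whether learning from such limited feedback survives when there are several characteristics.

One might expect a positive answer whenever $\psi$ is invertible and suitably monotone, at least for fully rational customers. We show that this is false.

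### 1.2. Why Three Attributes

If customers invert $\psi$, a small error $x$ in the displayed means evolves approximately as $\dot x=-\psi'(Q)^{-1}x$, with time measured by the logarithm of the number of reviews. The standard multivariate form of $\psi'>0$ requires all principal minors of the Jacobian to be positive. In two dimensions this places the eigenvalues in the right half-plane. In three dimensions it does not.

This classical fact leaves two questions open. Bayesian customers understand the feedback and discount the display accordingly, so they might escape the instability. Moreover, selection on well-behaved tastes might never produce such a Jacobian. We give a counterexample to each possibility.

### 1.3. Main Contributions

We introduce a family of Gaussian markets in which Bayesian inference from the means can be analyzed exactly. Our main example has $\psi_i(q)=q_i+aq_{i+1}$, with indices modulo three. Every rating is nondecreasing in every quality, and every principal minor is positive. Theorem 1 determines the order of the losses for all $a\ge0$. They are linear when $a>2$. In that case the posterior variance of each difference between attributes converges to the fraction $1-2/a$ of its prior value, and beliefs rotate with phase asymptotic to $(\log n)/\sqrt3$.

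Theorem 2 covers every Gaussian market in which $\psi$ is invertible. It gives a necessary and sufficient spectral condition for sublinear losses, together with the loss exponent when the condition holds. When it fails, no linear rule helps, even one that depends on the number of reviews.

The Gaussian markets have unbounded tastes that are correlated with customers' ideal points. Theorems 3 and 4 return to bounded tastes and linear utility. Under the principal minor condition, bias correction learns every interior quality with two attributes. With three attributes, we give a market with independent uniform tastes that defeats every almost everywhere continuous map from the means to feasible qualities. For a set of qualities of positive measure, losses exceed $N/(\log N)^{1+\eta}$ infinitely often, for every $\eta>0$.

### 1.4. Literature Review

Failures of rational social learning go back to the cascades of Banerjee (1992) and Bikhchandani et al. (1992) and the confounded learning of Smith and Sørensen (2000). In those models the public belief converges, and observations cease to be informative. In our example beliefs do not converge, although every review remains informative.

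Among models of reviews, Ifrach et al. (2019) study Bayesian learning of a binary quality. Boursier et al. (2020) obtain learning with multidimensional quality and reviews when the whole history is visible. Acemoglu et al. (2022) treat summary statistics with binary quality and show that a separation condition suffices for Bayesian learning. These last two papers and Besbes and Scarsini (2018) are the closest to ours. None of them combines several attributes with averaged feedback.

Zhao (2026) shows that agents who see garbled actions may learn with any two products and fail with three. That failure arises because changes in market shares cancel in the record, whereas ours occurs despite identification. The preprint *Coarse Learning in Markov Decision Problems* (2026) obtains perpetual reversals among three products under a valuation-based learning process. Our cycles occur with exact, correctly specified posteriors.

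Several ideas are borrowed. Linear-Gaussian social learning appears in Vives (1993), Larson (2015), and Dasaratha et al. (2023). Spectral conditions for adaptive learning appear in Marcet and Sargent (1989). Instability with three cyclically linked goods is the theme of Scarf (1960), and the matrix threshold $a=2$ is the secant condition for feedback loops (Tyson and Othmer 1978). The principal minor condition is from Gale and Nikaido (1965), and our extension of $\psi^{-1}$ uses the normal map of Robinson (1992).

### 1.5. Organization of the Paper

Section 2 presents the markets. Section 3 gives the full-history benchmark, and Section 4 contains the main results. Section 5 discusses what remains open. Proofs appear in the appendix.

## 2. The Model

### 2.1. Utility Model

A product has an unknown quality $Q\in\mathbb R^d$. Customers arrive one at a time, with private types that are i.i.d. and independent of $Q$. A type includes a taste vector $\Theta$. A buyer experiences, and truthfully posts, the vector

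$$X=Q+\Theta+\varepsilon,$$

where $\varepsilon$ is centered, independent of everything else, and realized after the purchase. The outside option has utility $\tau$. We consider two families of markets.

**Bounded markets.** The quality lies in a compact box $\mathcal Q$ with nonempty interior. The type is $(\Theta,W)$, the utility of a purchase is $W\cdot X$, and $\Theta,W,\varepsilon$ are bounded. Taking $d=1$ and $W=1$ gives the utility model of Besbes and Scarsini (2018).

**Gaussian markets.** Fix a real $d\times d$ matrix $B$. The vectors $Q$ and $\varepsilon$ are $\mathcal N(0,I)$. The type consists of $D\sim\mathcal N(0,I)$ and an independent unit exponential variable $V$. The customer has taste $\Theta=2BD$ and ideal experience $\Theta+D$. Her utility from a purchase is

$$V-\tfrac12|X-(\Theta+D)|^2=V-\tfrac12|Q+\varepsilon-D|^2,$$

and $\tau=0$. Thus $B$ links the kind of product she wants to the way she scores it.

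### 2.2. Information Structure and Purchasing Decisions

We index time by reviews. Let $X_n$ be the $n$th review and $\bar X_n$ the mean of the first $n$. Customers who arrive while $n$ reviews are posted hold an estimate $\hat q_n$ of $Q$.

*Bayesian customers* maximize expected utility under the conditional law of $Q$ given what they see, and $\hat q_n$ is its mean. They see either $(X_1,\dots,X_n)$ or only $(n,\bar X_n)$. The number of customers who did not buy is not observed.

Customers who follow a *rule* act as if the quality were $\hat q_n$. In bounded markets, a rule is a Borel map $h:\mathbb R^d\to\mathcal Q$, with $\hat q_n=h(\bar X_n)$ and a fixed $\hat q_0\in\mathcal Q$.

A customer's loss is the expected utility that she forgoes by not knowing $Q$. Let $\mathcal L_Q(N)$ be the expected total loss, given $Q$, of all customers up to and including the $N$th buyer. Let $\mathcal L(N)=\mathbb E\,\mathcal L_Q(N)$. We write $\asymp$ for equality up to positive constant factors.

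### 2.3. Assumptions

Let $m(q)$ be the mean taste of buyers when customers believe that the quality is $q$, and put

$$\psi(q)=q+m(q).$$

In a Gaussian market, the proof of Lemma 1 below shows that $\psi(q)=Mq$, where $M:=I+B$.

**Assumption 1** (for bounded markets). *The purchase probability is bounded away from zero on $\mathcal Q$, and $\psi$ is twice continuously differentiable near $\mathcal Q$.*

**Assumption 2.** *At every feasible quality $q$, all principal minors of the Jacobian $\psi'(q)$ are positive.*

For $d=1$ and $W=1$, Assumption 2 is the differential form of the decreasing mean residual lifetime condition of Besbes and Scarsini (2018). In any dimension it makes $\psi$ injective (Gale and Nikaido 1965).

## 3. Inference with All Past Reviews

The next lemma applies to both information structures.

**Lemma 1.** *In a Gaussian market with Bayesian customers, $\hat q_n$ is linear in the observed ratings, the posterior covariance $E_n$ is deterministic, and*

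$$X_{n+1}=Q+B\hat q_n+\xi_{n+1}.\tag{1}$$

*Here the $\xi_n$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $Q$, with $\Sigma=I+2BB^\top$. Moreover,*

$$\mathcal L(N)=\sum_{n<N}\left[\frac{e^{\operatorname{tr}E_n/2}}{\sqrt{\det\big(I+E_n(I+E_n)/4\big)}}-1\right]\asymp\sum_{n<N}\operatorname{tr}E_n.\tag{2}$$

**Proposition 1.** *In every Gaussian market, Bayesian customers who see all past reviews have $\mathcal L(N)\asymp\log N$.*

Any faster growth of their losses is therefore caused by averaging.

## 4. Inference with the Average of Past Reviews

### 4.1. Bayesian Customers in a Cyclic Market

The *cyclic market* is the Gaussian market with $d=3$ and

$$M=\begin{pmatrix}1&a&0\\0&1&a\\a&0&1\end{pmatrix},\qquad a\ge0.$$

Customers who seek attribute $i+1$ are generous when scoring attribute $i$. Every proper principal minor equals $1$, and $\det M=1+a^3$. Hence Assumption 2 holds for all $a$.

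Let $\omega=e^{2\pi\mathrm i/3}$. We record the differences between the coordinates of $x\in\mathbb R^3$ by the complex number

$$x^c=\sqrt{2/3}\,\sum_{j=1}^3x_j\omega^{-j}.$$

This map vanishes on the line spanned by $\mathbf 1=(1,1,1)$ and is an isometry on the plane $\mathbf 1^\perp$.

**Theorem 1** (Rational Cycles). *Consider the cyclic market with Bayesian customers who see $(n,\bar X_n)$.*

(a) *The losses satisfy*

$$\mathcal L(N)\asymp\begin{cases}\log N&\text{if }0\le a<1,\\(\log N)^2&\text{if }a=1,\\N^{(a^2-1)/(a^2-a+1)}&\text{if }1<a<2,\\N/\log N&\text{if }a=2,\\N&\text{if }a>2.\end{cases}$$

(b) *If $a>2$, then $E_n$ converges to $1-2/a$ times the orthogonal projection onto $\mathbf 1^\perp$.*

(c) *If $a>2$, then almost surely*

$$\bar X_n^c=\mathrm i\sqrt3\,\big(Q^c+e^{\mathrm i\phi_n}Z\big)+o(1),\qquad \hat q_n^c=\frac2a\big(Q^c+e^{\mathrm i\phi_n}Z\big)+o(1).$$

*The angles are deterministic and satisfy $\phi_{n+1}-\phi_n\sim1/(\sqrt3\,n)$. The variable $Z$ is independent of $Q$, and its real and imaginary parts are independent $\mathcal N(0,a/2-1)$.*

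To see where the constants come from, suppose that customers put weight $R$ on the unbiased estimate of $Q^c$ provided by the display, and the remaining weight on the prior. The error in that estimate decays if $\operatorname{Re}(1+a\omega R)>0$ and grows if this number is negative. An accurate display earns a large weight, which amplifies its error. An inaccurate display earns a small weight, which damps its error. The weight is thus driven to $R=2/a$, where $1+a\omega R=\mathrm i\sqrt3$ and the error only rotates.

**Discussion.** Part (c) does not contradict martingale convergence, because successive means do not generate a filtration. An observer who followed the display over time could recover $Q^c$ from the center of the circle. Each customer sees only one point on it.

The circle surrounds the origin when $|Z|>|Q^c|$. Since $|Z|^2$ and $|Q^c|^2$ are independent exponential variables with means $a-2$ and $2$, this event has probability $1-2/a$. On it, the posterior means pass through all six rankings of the attributes infinitely often, although the product never changes.

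### 4.2. General Gaussian Markets

**Theorem 2** (Spectral Criterion). *Consider a Gaussian market with $M$ invertible and Bayesian customers who see $(n,\bar X_n)$. Let*

$$\gamma=\min\{\operatorname{Re}(1/\lambda):\lambda\text{ is an eigenvalue of }M\}.$$

(a) *If $\gamma\ge0$, then $\mathcal L(N)=o(N)$ and $\mathcal L(N)=N^{\max\{0,\,1-2\gamma\}+o(1)}$.*

(b) *If $\gamma<0$, then $\limsup_N\mathcal L(N)/N>0$. If customers instead use $\hat q_0=0$ and $\hat q_n=K_n\bar X_n$, for any deterministic matrices $K_n$, then*

$$\limsup_N\frac1N\sum_{n<N}\mathbb E|\hat q_n-Q|^2>0.$$

The failure of learning in Theorem 1 therefore persists under small perturbations of $B$. When $d\le2$, Assumption 2 gives $M$ a positive trace and determinant, so $\gamma>0$. This yields the following.

**Corollary 1.** *In Gaussian markets, Assumption 2 guarantees sublinear Bayesian losses when $d\le2$, and does not when $d=3$.*

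Even with two attributes, a $\sqrt N$ bound is unavailable. For $M=\left(\begin{smallmatrix}1&a\\-a&1\end{smallmatrix}\right)$ and $a>1$, the exponent is $(a^2-1)/(a^2+1)$, which approaches one.

### 4.3. Bias Correction in Bounded Markets

Let $\mathcal P$ be the projection onto $\mathcal Q$, and define

$$\Psi(z)=z+m(\mathcal Pz),\qquad h^*=\mathcal P\circ\Psi^{-1}.$$

For $d=1$, $h^*$ is the bias-correcting rule of Besbes and Scarsini (2018).

**Theorem 3** (Two Attributes). *In a bounded market satisfying Assumptions 1 and 2, $h^*$ is well defined and Lipschitz, and it equals $\psi^{-1}$ on $\psi(\mathcal Q)$. If $d\le2$ and all customers use $h^*$, then $\hat q_n\to Q$ almost surely for every interior $Q$.*

With one attribute and $W=1$, strict log-concavity of the taste density is enough for learning. With three, even independent uniform tastes can prevent it.

**Theorem 4** (Three Attributes). *There is a bounded market satisfying Assumptions 1 and 2 in which $\Theta$ and $\varepsilon$ are uniform on $[-\frac12,\frac12]^3$, the weights $W$ are independent of $\Theta$ and take four values in $(0,\infty)^3$, and the following hold.*

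(a) *Under $h^*$, for every interior $Q$, the sequence $\bar X_n$ almost surely does not converge.*

(b) *Let $h:\mathbb R^3\to\mathcal Q$ be any rule that is continuous Lebesgue almost everywhere. Every ball in $\mathcal Q$ contains a set of qualities of positive measure for which*

$$\limsup_N\frac1N\sum_{n<N}|\hat q_n-Q|^2>0\ \text{ almost surely},\qquad\sum_{N\ge1}\frac{\mathcal L_Q(N)}{N^2}=\infty.$$

*In particular, for these qualities and every $\eta>0$, we have $\mathcal L_Q(N)\ge N/(\log N)^{1+\eta}$ infinitely often.*

The example is a niche product, with a small quality box and very unequal weights. The proof shows that a successful rule must agree with $\psi^{-1}$ almost everywhere on the relevant range, and that this inverse is unstable.

## 5. Extensions and Conclusions

**Bayesian customers in bounded markets.** Theorems 1 and 2 use the Gaussian structure. We do not prove that Bayesian customers fail in the market of Theorem 4. That theorem also does not cover rules that use the review count or are discontinuous on a set of positive measure.

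**Richer displays.** Proposition 1 shows that the history eliminates the failure in Gaussian markets. It would be useful to know whether one additional statistic, such as a mean of recent reviews, always does so.

For a platform, it is not enough to verify that different qualities produce different ratings when customers are well informed. With three attributes, that can hold while customers never become well informed.

## Appendix. Proofs

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Lemma 1 and Proposition 1.** Suppose inductively that $(Q,X_1,\dots,X_n)$ is centered Gaussian. Under either information structure the posterior is $\mathcal N(\hat q_n,E_n)$, with $\hat q_n$ linear and $E_n$ deterministic. A customer buys if and only if

$$V\ge k_n(D):=\tfrac12\big(|\hat q_n-D|^2+\operatorname{tr}E_n+d\big),$$

which has probability $e^{-k_n(D)}$ given $D$. Given $Q$ and the past, the next buyer's $D$ thus has density proportional to $\exp(-|D|^2/2-|\hat q_n-D|^2/2)$. This is $\mathcal N(\hat q_n/2,I/2)$, which proves (1) and completes the induction. The term $\operatorname{tr}E_n$ does not affect this law, so (1) also holds for customers who follow a rule.

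For $k\ge0$ we have $\mathbb E(V-k)^+=e^{-k}$, and $\mathbb E e^{-|q-D|^2/2}=2^{-d/2}e^{-|q|^2/4}$. An informed customer therefore has expected surplus $(2e)^{-d/2}e^{-|Q|^2/4}$. Given the observed ratings, both the expected surplus and the purchase probability of a Bayesian customer equal $(2e)^{-d/2}e^{-|\hat q_n|^2/4-\operatorname{tr}E_n/2}$. By Wald's identity, the expected loss between reviews $n$ and $n+1$ is

$$\mathbb E\exp\big(\operatorname{tr}E_n/2+|\hat q_n|^2/4-|Q|^2/4\big)-1.$$

The vectors $\hat q_n$ and $Q-\hat q_n$ are independent, with covariances $I-E_n$ and $E_n$. Integrating them in this order, each eigenvalue $v\in[0,1]$ of $E_n$ contributes a factor $e^{v/2}(1+v(1+v)/4)^{-1/2}$. This factor lies between $e^{v/4}$ and $e^{v/2}$, which proves (2).

By (1), observing all reviews is equivalent to observing $Q+\xi_1,\dots,Q+\xi_n$. Then $E_n=(I+n\Sigma^{-1})^{-1}$, and Proposition 1 follows from (2). ∎

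**Preliminaries for Theorems 1 and 2.** Suppose that each $\hat q_n$ is linear in $S_n=n\bar X_n$. Put $T_n=\mathbb E[S_nQ^\top]$ and $R_n=\mathbb E[\hat q_nQ^\top]$. By (1),

$$T_{n+1}=T_n+I+BR_n,\qquad T_0=R_0=0.\tag{A.1}$$

When $T_n$ is invertible, write $S_n=T_n(Q+U_n)$. The Gaussian vector $U_n$ is uncorrelated with $Q$, hence independent of it, and $\hat q_n=R_n(Q+U_n)$. Therefore

$$S_{n+1}=(T_{n+1}-I)(Q+U_n)+Q+\xi_{n+1}.$$

If $T_{n+1}$ is also invertible, this becomes

$$U_{n+1}=(I-T_{n+1}^{-1})U_n+T_{n+1}^{-1}\xi_{n+1}.\tag{A.2}$$

With $\Gamma_n=\operatorname{Cov}(U_n)$, we have

$$\operatorname{Cov}(Q\mid S_n)=\Gamma_n(I+\Gamma_n)^{-1}.\tag{A.3}$$

For Bayesian customers this matrix is $E_n$, and $R_n=I-E_n=(I+\Gamma_n)^{-1}$.

**Proof of Theorem 1.**

***Step 0.*** We reduce the recursions to scalar ones. Here $\Sigma=sI$ with $s=1+2a^2$, and by induction all the matrices above are circulant. Each acts as a real scalar on $\mathbb R\mathbf 1$ and as a complex scalar on $\mathbf 1^\perp\cong\mathbb C$. Symmetric circulants act as real scalars on both. The matrix $B$ acts as $\beta=a$ on the line and as $\beta=a\omega$ on the plane.

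Fix one of the two components and keep the same letters for the scalars. Put $r_n=n^{-1}\sum_{k<n}R_k\in[0,1]$. Then

$$T_n=n(1+\beta r_n),\qquad r_{n+1}-r_n=\frac{R_n-r_n}{n+1}.\tag{A.4}$$

Since $|1+\beta r|\ge\sqrt3/2$ on $[0,1]$, every $T_n$ with $n\ge1$ is invertible, and $|T_n|\ge\sqrt3$ for $n\ge2$. Define

$$g(r)=\operatorname{Re}\frac1{1+\beta r},\qquad\rho_n=|1-T_n^{-1}|^2,\qquad\Phi_n=\prod_{k=2}^n(1-T_k^{-1}).$$

By (A.2) and (A.4),

$$\Gamma_{n+1}=\rho_{n+1}\Gamma_n+\frac{s}{|T_{n+1}|^2},\qquad\log\rho_{n+1}=-\frac{2g(r_n)}{n+1}+O(n^{-2}).\tag{A.5}$$

Since $U_1=\xi_1$, we also have

$$U_n=\Phi_n\sum_{k=1}^n\frac{\xi_k}{T_k\Phi_k},\qquad\Gamma_n=s|\Phi_n|^2\sum_{k=1}^n|T_k\Phi_k|^{-2}.\tag{A.6}$$

***Step 1.*** Suppose that $g>0$ on $[0,1]$. This holds on the line for all $a$, and on the plane for $a<2$. Choose $g_0\in(0,1/2)$ with $g\ge g_0$. Then $|\Phi_n/\Phi_k|\le C(k/n)^{g_0}$ for $k\le n$, so (A.6) gives $\Gamma_n=O(n^{-2g_0})$ and $1-r_n=O(n^{-2g_0})$. Consequently $\sum_n|g(r_n)-g(1)|/n<\infty$ and $|\Phi_n|\asymp n^{-g(1)}$. Using (A.6) again,

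$$E_n\asymp\Gamma_n\asymp n^{-2g(1)}\sum_{k\le n}k^{2g(1)-2}.$$

The value $g(1)$ is $1/(1+a)$ on the line and $(2-a)/(2(a^2-a+1))$ on the plane. Both exceed $1/2$ if $a<1$, and both equal $1/2$ if $a=1$. If $1<a<2$, both are below $1/2$ and the second is smaller. With (2), this proves part (a) for $a<2$. It also shows that $E_n$ always decays polynomially on the line.

***Step 2.*** From now on take $a\ge2$ and work on the plane. With $r^*=2/a$,

$$g(r)=\frac a2\cdot\frac{r^*-r}{|1+\beta r|^2}.$$

We construct a Lyapunov function. Put

$$F(x)=\log(1+x)-(1-r^*)\log x,\qquad G(r)=2\int_r^{r^*}g(t)\,dt.$$

Both functions are nonnegative, and $F'\le1$. As a function of $\log x$, $F$ has derivative $r^*-1/(1+x)$ and a bounded second derivative. Hence (A.4) and (A.5) give, with constants independent of $\Gamma_n$,

$$\begin{aligned}F(\Gamma_{n+1})&\le F(\rho_{n+1}\Gamma_n)+O(n^{-2})=F(\Gamma_n)-\frac{2g(r_n)(r^*-R_n)}{n+1}+O(n^{-2}),\\ G(r_{n+1})&=G(r_n)-\frac{2g(r_n)(R_n-r_n)}{n+1}+O(n^{-2}).\end{aligned}$$

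The terms in $R_n$ cancel in the sum. Thus $H_n=F(\Gamma_n)+G(r_n)$ satisfies

$$H_{n+1}\le H_n-\frac{c\,(r_n-r^*)^2}{n+1}+O(n^{-2}).$$

It follows that $H_n$ is bounded and $\sum_n(r_n-r^*)^2/n<\infty$. Because $|r_{n+1}-r_n|\le1/n$, a deviation $|r_n-r^*|\ge\eta$ forces a deviation of at least $\eta/2$ on all of $[n,(1+\eta/2)n]$. This can happen only finitely often, so $r_n\to r^*$.

***Step 3.*** Let $a>2$. Then $F$ diverges at both $0$ and $\infty$, so $\Gamma_n$ stays in a compact subset of $(0,\infty)$. By (A.5), $R_{n+1}-R_n=O(1/n)$. Hardy's Tauberian theorem states that a sequence with increments $O(1/n)$ converges whenever its Cesàro means do. Therefore $R_n\to2/a$ and $\Gamma_n\to a/2-1$. This proves part (b) and the last case of part (a).

By (A.5), the ratio of consecutive terms of $\Gamma_n/|\Phi_n|^2$ is $1+O(n^{-2})$, so this sequence has a finite positive limit. It follows that $|\Phi_n|$ has a finite positive limit. It also follows that the series of independent terms in (A.6) converges almost surely and in $L^2$.

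Let $\phi_n=\sum_{k=2}^n\arg(1-T_k^{-1})$. Then $e^{-\mathrm i\phi_n}U_n$ converges almost surely to a circular Gaussian variable $Z$, independent of $Q$, with variance $a/2-1$ in each real coordinate. Finally, $T_n/n\to1+2\omega=\mathrm i\sqrt3$, so $\arg(1-T_n^{-1})\sim1/(\sqrt3\,n)$. Part (c) follows from $\bar X_n^c=(T_n/n)(Q^c+U_n)$ and $\hat q_n^c=R_n(Q^c+U_n)$.

***Step 4.*** Let $a=2$. Then $r_n\to1$ and $g(r_n)\to0$, so $\Gamma_n\ge s|\Phi_n|^2=n^{o(1)}$. By (A.5),

$$\frac{\Gamma_{n+1}}{\Gamma_n}=1-\frac{2g(r_n)}{n+1}+O(n^{-3/2})=1+o(1/n).\tag{A.7}$$

Thus $E_n=\Gamma_n/(1+\Gamma_n)$ satisfies $(n+1)E_{n+1}-nE_n\sim E_n$, and $\sum_nE_n=\infty$. Summing gives $nE_n\sim\sum_{k<n}E_k=n(1-r_n)$. Hence $\Gamma_n\sim1-r_n\to0$ and $g(r_n)\sim\Gamma_n/3$. Now (A.7) yields

$$\frac1{\Gamma_{n+1}}-\frac1{\Gamma_n}\sim\frac2{3n}.$$

Therefore $E_n\sim3/(2\log n)$, and (2) completes part (a). ∎

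**Proof of Theorem 2.**

***Step 1.*** We show that if estimates are linear and $T_n/n\to M$, then for large $n$,

$$\|\Gamma_n\|\ge cn^{-2\gamma'}\ \text{ for each }\gamma'>\gamma,\qquad\|\Gamma_n\|\le Cn^{-2\gamma''}\ \text{ for each }\gamma''<\min\{\gamma,\tfrac12\}.\tag{A.8}$$

Let $\Lambda$ be the diagonal matrix of eigenvalues of $M^{-1}$. By rescaling a Jordan basis, for any $\eta>0$ we can choose complex coordinates in which

$$A_n:=I-T_n^{-1}=I-(\Lambda+\Delta_n)/n,\qquad\|\Delta_n\|\le\eta\ \text{ for large }n.$$

For small $\eta$ and large $n$, we have $\|A_n\|\le1-\gamma''/n$. Iterating (A.2) bounds $\|\Gamma_n\|$ by $C\sum_{k\le n}(k/n)^{2\gamma''}k^{-2}$, which gives the upper bound.

For the lower bound, we may assume that no $\operatorname{Re}\Lambda_{jj}$ lies in $(\gamma,\gamma']$. Let $J$ be diagonal, with entry $1$ where $\operatorname{Re}\Lambda_{jj}=\gamma$ and $-1$ elsewhere. The matrix $J(\gamma'I-\operatorname{Re}\Lambda)$ is positive definite and does not depend on $\eta$. For small $\eta$ and all $n$ beyond some large $n_0$, it follows that

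$$A_n^*JA_n\succeq(1-2\gamma'/n)J.$$

Iterating on a vector $x$ with $x^*Jx>0$ gives $\|A_n\cdots A_{n_0+1}\|\ge cn^{-\gamma'}$. Since $\Gamma_{n_0}$ is positive definite, the lower bound follows from (A.2).

***Step 2.*** We prove part (b). Suppose that linear estimates satisfy $N^{-1}\sum_{n<N}\mathbb E|\hat q_n-Q|^2\to0$. Then $R_n\to I$ in Cesàro mean, and (A.1) gives $T_n/n\to M$. If $\gamma<0$, (A.8) implies $\|\Gamma_n\|\to\infty$. By (A.3), every function of $S_n$ then has mean squared error at least $1-o(1)$, a contradiction. Bayesian estimates are linear, so (2) gives the claim on losses.

***Step 3.*** We prove that $\mathcal L(N)=o(N)$ if $\gamma\ge0$. Choose unitary coordinates in which $M$ is lower triangular. Put $e_n=Q-\hat q_n$ and

$$z_n=\bar X_n-MQ=\frac1n\sum_{k<n}(\xi_{k+1}-Be_k).\tag{A.9}$$

Both sequences are bounded in $L^2$, and $e_n$ is orthogonal to every square-integrable function of $\bar X_n$. Call a sequence *negligible* if the Cesàro means of its absolute values tend to zero, and write $\approx$ for equality up to such a sequence.

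We show by induction on $j$ that $v_n=\mathbb E|e_{n,j}|^2$ is negligible. Assume this for the earlier coordinates. Let $\lambda=M_{jj}$, so that $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. Define

$$w_n=(\bar X_n-M\hat q_n)_j,\qquad\delta_n=\mathbb E|w_n|^2,\qquad u_n=\mathbb E|z_{n,j}|^2.$$

We have $z_{n,j}=w_n-(Me_n)_j$ and $(n+1)(z_{n+1,j}-z_{n,j})=e_{n,j}-w_n+\xi_{n+1,j}$. Orthogonality, the induction hypothesis, and the Cauchy–Schwarz inequality give

$$u_n\approx\delta_n+|\lambda|^2v_n,\qquad(n+1)(u_{n+1}-u_n)\approx-2\delta_n-2(\operatorname{Re}\lambda)v_n.\tag{A.10}$$

We claim that, for some negligible $\eta_n\ge0$,

$$(n+1)(u_{n+1}-u_n)\le-cu_n^2+\eta_n.\tag{A.11}$$

If $\operatorname{Re}\lambda>0$, this follows from (A.10) because $u_n$ is bounded.

Suppose instead that $\lambda=\mathrm i\theta$ with $\theta\ne0$. Let $\tilde E_n$ and $\tilde v_n$ be the means of $E_k$ and $v_k$ over $k<n$. Since $\mathbb E[e_kQ^*]=E_k$, (A.9) gives $\mathbb E[z_nQ^*]=-B\tilde E_n$. Hence

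$$\mathbb E[w_n(\bar X_{n,j})^*]=\mathbb E[z_{n,j}(\bar X_{n,j})^*]=u_n-(B\tilde E_nM^*)_{jj}=u_n-(\lambda-1)\lambda^*\tilde v_n+o(1).$$

The imaginary part is $-\theta\tilde v_n+o(1)$, so $\tilde v_n^2\le C\delta_n+o(1)$. Jensen's inequality in (A.9) gives $u_n\le C\tilde v_n+o(1)$. Thus $u_n^2\le C\delta_n+o(1)$, and (A.11) follows from (A.10).

Fix $\epsilon>0$ and choose $b>1$ with $c\epsilon^2\log b>\sup_nu_n$. The sum of $\eta_k/(k+1)$ over $n/b\le k\le n$ tends to zero. For large $n$, (A.11) therefore forces $u_k\le\epsilon$ for some $k$ in this range, and then $u_n\le\epsilon+o(1)$. So $u_n\to0$, and $v_n$ is negligible by (A.10). This completes the induction.

We conclude that $\mathcal L(N)=o(N)$ and $T_n/n\to M$. The exponent in part (a) now follows from (2), (A.3), and (A.8), together with $\mathcal L(N)\ge\mathcal L(1)>0$. ∎

**Proof of Theorem 3.**

***Step 1.*** We invert $\Psi$. Its Clarke generalized Jacobian at $z$ is contained in the set of matrices

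$$I+(\psi'(\mathcal Pz)-I)\Delta,\qquad\Delta\text{ diagonal with entries in }[0,1].$$

By multilinearity in the columns, each principal minor of such a matrix is a convex combination of $1$ and principal minors of $\psi'(\mathcal Pz)$. As $z$ varies, these matrices thus form a compact family with positive principal minors.

A Lipschitz map whose generalized Jacobians are nonsingular has local Lipschitz inverses (Clarke 1976). Since $\Psi(z)-z$ is bounded, $\Psi$ is also proper. It is therefore a covering of $\mathbb R^d$, hence a homeomorphism. Almost everywhere, the derivative of $\Psi^{-1}$ is the inverse of a member of the compact family, so $\Psi^{-1}$ is Lipschitz. Finally, $\Psi=\psi$ on $\mathcal Q$, so $h^*=\psi^{-1}$ on $\psi(\mathcal Q)$.

***Step 2.*** Since $x=\Psi^{-1}(x)+m(h^*(x))$, conditionally on $Q$ we have

$$\bar X_{n+1}=\bar X_n+\frac{f(\bar X_n)+\zeta_{n+1}}{n+1},\qquad f(x)=Q-\Psi^{-1}(x),\tag{A.12}$$

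with bounded martingale differences $\zeta_n$. The only zero of $f$ is $\psi(Q)$. Forward orbits of $\dot x=f(x)$ are bounded, because $f(x)+x$ is bounded.

For $d=1$, $f$ is decreasing and its zero is globally asymptotically stable. For $d=2$, the derivative of $f$ has negative trace and positive determinant almost everywhere, and also at $\psi(Q)$ when $Q$ is interior. So $\psi(Q)$ is a sink, and the divergence theorem excludes periodic orbits. By the Poincaré–Bendixson theorem, every forward limit set contains $\psi(Q)$. Hence this sink is globally asymptotically stable.

A bounded recursion of the form (A.12), with bounded martingale differences and a Lipschitz field that has a globally asymptotically stable zero, converges almost surely to that zero (Benaïm 1999, Sections 4–6). Therefore $\hat q_n\to h^*(\psi(Q))=Q$. ∎

**Proof of Theorem 4.**

***Step 0.*** We compute the Jacobian. Take $\tau=1$, and let $Y=\frac12\mathbf 1-\Theta$, which is uniform on $[0,1]^3$. A customer with weights $w$ and estimate $q$ buys if and only if

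$$w\cdot Y\le t(q):=w\cdot(q+\tfrac12\mathbf 1)-1.$$

Put $A_i=t(q)/w_i$. If $A\in(0,1)^3$, these buyers fill a simplex with volume $A_1A_2A_3/6$ and centroid $A/4$.

Suppose that this holds for each of four segments, with vectors $A^j$ and population shares $\alpha_j$. Their shares among buyers are $\pi_j\propto\alpha_jA_1^jA_2^jA_3^j$. Writing $\langle\cdot\rangle$ for averages under $\pi$, we get $\psi(q)=q+\frac12\mathbf 1-\frac14\langle A\rangle$. Since $\partial_kA_i=A_i/A_k$ and $\partial_k\pi_j=3\pi_j(1/A_k^j-\langle1/A_k\rangle)$,

$$\partial_k\psi_i=\delta_{ik}-\langle A_i/A_k\rangle+\tfrac34\langle A_i\rangle\langle1/A_k\rangle.\tag{A.13}$$

At $q^\circ=\frac12\mathbf 1$, any $A\in(0,1)^3$ is realized by the positive weights $w_i=t/A_i$, where $t=(\sum_i1/A_i-1)^{-1}$. Any positive shares $\pi_j$ are then realized by a choice of $\alpha_j$. Moreover, (A.13) is unchanged when all the $A^j$ are multiplied by a common factor. We may therefore prescribe any four positive vectors and scale them into $(0,1)^3$.

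***Step 1.*** We choose the market. Take $\pi=(1,1,4,4)/10$ and, before scaling,

$$A^1=\Big(\frac1b,\,10b,\,\frac1{10b}\Big),\quad A^2=\Big(\frac1{9b},\,1,\,10b\Big),\quad A^3=\Big(\frac{5b}2,\,1,\,1\Big),\quad A^4=\Big(1,\,\frac2{5b},\,1\Big).$$

As $b\to\infty$, both $\langle A_i\rangle/b$ and $\langle1/A_i\rangle/b$ tend to $1$ for every $i$. The ratio $\langle A_i/A_k\rangle/b^2$ tends to $1$, $10$, and $9$ for $(i,k)=(2,1)$, $(2,3)$, and $(3,1)$, respectively, and to zero otherwise. Hence

$$\frac4{b^2}\,\psi'(q^\circ)\longrightarrow\begin{pmatrix}3&3&3\\-1&3&-37\\-33&3&3\end{pmatrix}.$$

The limit has positive diagonal entries, principal minors of order two equal to $12$, $108$, and $120$, and determinant $4320$. Its characteristic polynomial $\lambda^3-9\lambda^2+240\lambda-4320$ is negative at $\lambda=9$. So one real eigenvalue exceeds the trace, and another eigenvalue has negative real part.

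Fix $b$ so large that $\psi'(q^\circ)$ has positive principal minors and an eigenvalue with negative real part, and $\psi'(q^\circ)-I$ is invertible. Let $\mathcal Q$ be a cube around $q^\circ$ on which these properties persist and all the $A^j$ remain in $(0,1)^3$. Assumptions 1 and 2 then hold.

By (A.13), the rows of $\psi'(q^\circ)-I$ are linear combinations of the four weight vectors, so these vectors span $\mathbb R^3$. For each of them, the density of $w\cdot Y$ is bounded below on $t(\mathcal Q)$. A customer in that segment with estimate $q$ thus loses at least $c\,(w\cdot(q-Q))^2$ in expectation. Counting only the first customer who faces each display,

$$\mathcal L_Q(N)\ge c\sum_{n<N}\mathbb E\big[|\hat q_n-Q|^2\mid Q\big].\tag{A.14}$$

***Step 2.*** We use the following local result (Pemantle 1990, Theorem 1). Consider a recursion of the form (A.12) whose field is $C^2$ near a zero $p$, with $f'(p)$ having an eigenvalue with positive real part. Suppose that the martingale differences are bounded, and that the conditional mean of $(\zeta_{n+1}\cdot v)^+$ is at least some $c>0$ for all unit vectors $v$. Then the recursion converges to $p$ with probability zero.

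Let $Q$ be interior, and suppose that a rule equals $\psi^{-1}$ almost everywhere near $\psi(Q)$. Each $\bar X_n$ has a density, so the process almost surely avoids the exceptional set. Near $\psi(Q)$ it therefore follows (A.12) with $f=Q-\psi^{-1}$, and $f'(\psi(Q))=-\psi'(Q)^{-1}$ has an eigenvalue with positive real part. By Jensen's inequality, the conditional mean of $(\zeta_{n+1}\cdot v)^+$ is at least $\mathbb E(\varepsilon\cdot v)^+\ge c$. Thus

$$\mathbb P\big(\bar X_n\to\psi(Q)\mid Q\big)=0.\tag{A.15}$$

Under $h^*$, any limit of $\bar X_n$ must almost surely be a zero of $f$, because $\sum_n\zeta_n/n$ converges. The only zero is $\psi(Q)$, so part (a) follows.

***Step 3.*** Fix $h$ as in part (b). Call $Q$ *learned* if, conditionally on $Q$, the event

$$\frac1N\sum_{n<N}|\hat q_n-Q|^2\to0$$

has positive probability. The martingale strong law gives $\bar X_N=Q+N^{-1}\sum_{n<N}m(\hat q_n)+o(1)$ almost surely. Since $m$ is Lipschitz on $\mathcal Q$, we have $\bar X_N\to\psi(Q)$ almost surely on this event. If $Q$ is learned and $h$ is continuous at $\psi(Q)$, it follows that $h(\psi(Q))=Q$.

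Suppose that almost every quality in an open ball $O\subset\mathcal Q$ is learned. The map $\psi$ is a diffeomorphism from $O$ onto an open set, so $h$ is continuous at $\psi(Q)$ for almost every $Q\in O$. Hence $h=\psi^{-1}$ almost everywhere on $\psi(O)$. By (A.15), no quality in $O$ is learned, a contradiction. Every ball thus contains a set of positive measure of qualities that are not learned.

Finally, suppose that $\sum_N\mathcal L_Q(N)/N^2<\infty$. Since $\mathcal L_Q$ is nondecreasing, $\sum_j2^{-j}\mathcal L_Q(2^j)<\infty$. By (A.14), $2^{-j}\sum_{n<2^j}|\hat q_n-Q|^2\to0$ almost surely, so $Q$ is learned. The series therefore diverges at every quality that is not learned, which proves part (b). ∎
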